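\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Spurious criticality in large multivariate Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

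\begin{document}
\maketitle

\begin{abstract}
We study the fit of a Hawkes network with $d$ nodes to timestamps on $[0,T]$, by least squares or maximum likelihood, under the usual non-negativity constraints. The model is well specified and the true network is subcritical, with bounded rates and bounded mean cascade sizes. We prove that for $\mathrm{polylog}(d)\le T\le cd^2$, whatever the network, every fitted baseline is exactly zero and the fitted spectral radius tends to one. The system is therefore declared critical and purely endogenous, even if its nodes are independent Poisson processes. This regime ends in a phase transition at $T\asymp d^2$, where we find the exact asymptotics of all fitted baselines. For a mean-field network with kernel $\alpha e^{-\alpha t}$ the threshold is $T=d^2/(\pi\alpha)$, regardless of the true branching ratio and of the level of activity. We also find the sharp level of $\ell_1$ penalization that removes the effect. For dense low-rank networks, the fitted spectral radius jumps at this level from one to zero.
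\end{abstract}

\section{Introduction}

The multivariate Hawkes process \citep{hawkes} is a standard way to turn the timestamps of a large system into a network of influences, for users of a social network \citep{zhou}, financial orders \citep{finance} or neurons \citep{hansen}. It divides activity into an exogenous part, given by a vector of baselines $\mu$, and an endogenous part, given by a branching matrix $\bA$. Much of its appeal lies in this division. Nodes with a zero baseline are read as purely reactive, and the spectral radius $\rho(\bA)$ tells how close the system is to the critical value $1$, at which the mean size of cascades diverges.

Nearly critical fits have been reported \citep{hardiman}, and their meaning is disputed. The alternative explanations offered so far mostly concern a mismatch between model and data, such as regime changes, outliers or an unsuitable kernel \citep{filimonov}, or an omitted common signal \citep{jung}. \citet{mastromatteo} discuss a related tendency of inferred Ising models.

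Statistical theory gives no such warning when the model is correct. Maximum likelihood is efficient in fixed dimension \citep{ogata}. Penalized least squares obeys oracle inequalities, for the $\ell_1$ norm \citep{hansen} and for its combination with the trace norm \citep{bbgm}. Sparse graphs can be recovered from a logarithmic or polylogarithmic observation time \citep{linker,mossel}, and the connectivity of a mean-field network can be estimated long before $T$ reaches $d^2$ \citep{delattre}. Our starting point is \citet{bbgm}, who minimize over non-negative parameters, take a sparse $\mu$ as a prior, and compare least squares with likelihood. We ask what the non-negativity constraint does by itself.

We show that it makes large networks look critical. A zero coefficient is estimated with an error of order $T^{-1/2}$, and the constraint discards the negative errors. A row has order $d$ coefficients, so the fit gains a spurious endogenous activity of order $d/\sqrt T$. This activity is taken from the baseline until nothing is left. The fit then stays at criticality, since it has to reproduce the observed rates. Theorem~\ref{thm:collapse} proves this for both functionals, without any structural assumption such as sparsity or low rank. Theorem~\ref{thm:exact} describes the transition at $T\asymp d^2$ exactly, and Theorem~\ref{thm:pen} gives the sharp threshold for $\ell_1$ penalization. To fix ideas, for $1000$ nodes and a memory of one hour, the threshold of Corollary~\ref{cor:mf} is about $36$ years of data.

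To our knowledge, these are the first exact asymptotics for these estimators in growing dimension. They are an analogue for Hawkes processes of the bias and the phase transition of high-dimensional logistic regression \citep{sur,candes}. Two ingredients have classical counterparts. In fixed dimension, a boundary estimator is asymptotically the projection of a Gaussian vector on a cone \citep{self}. In regression, a sign constraint can act as an implicit $\ell_1$ bound \citep{slawski,meinshausen}. The $\ell_1$-consistency results of the latter papers do not apply here, because the constant regressor is almost an average of the others.

\section{The multivariate Hawkes model and the two functionals}

Fix linearly independent probability densities $h_1,\dots,h_K$ on $\R_+$ and put $p=Kd$. Let $N=(N_1,\dots,N_d)$ be a stationary Hawkes process with intensities
\[
\lambda_j(t)=\mu_j+\inr{a_j,H(t)},\qquad H_{l,k}(t)=\int_{(-\infty,t)}h_k(t-s)\,dN_l(s),
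\]
where $a_j\in\R_+^p$. We number the pairs $(l,k)$ by $i=1,\dots,p$. The branching matrix is $\bA_{j,l}=\sum_k a_{j,(l,k)}$. With $\bR=(I-\bA)^{-1}$, the vector of mean rates is $\Lambda=\bR\mu$.

\begin{assumption}\label{ass}
We have $\rho(\bA)<1$ and, for a constant $D\ge1$ and all $j,k,t$,
\[
h_k(t)\le De^{-t/D},\qquad \mu_j\ge 1/D,\qquad \Lambda_j\le D,\qquad \textstyle\sum_l\bR_{l,j}\le D.
\]
\end{assumption}

This assumption is in force throughout. The last sum is the mean size of a cascade started at $j$. The conditions on the network hold, for example, if the baselines are bounded above and below and the row and column sums of $\bA$ are at most some $\rho_0<1$. Since $\bA\Lambda=\Lambda-\mu$, the true network satisfies $\rho(\bA)\le 1-D^{-2}$.

We observe $N$ and $H$ on $[0,T]$. For exponential kernels, this amounts to knowing the state $H(0)$ besides the timestamps. (With an empty initial history, the very first event would force the likelihood to keep a positive baseline.) Let
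\[
\ell=\E H(0),\qquad \Gamma=\mathrm{Cov}(H(0)),\qquad Y(t)=(1,H(t)-\ell),\qquad \tG=\E YY^\top=\diag(1,\Gamma).
\]
Thus $\ell_{l,k}=\Lambda_l$, and the coordinates of $Y$ are numbered from $0$ to $p$. We encode a candidate baseline $m$ and row $a$ by $\vartheta=(m+\inr{\ell,a},a)$. Its intensity is $\lambda_\vartheta=\inr{\vartheta,Y}$, and its baseline is $\inr{\tilde\ell,\vartheta}$ with $\tilde\ell=(1,-\ell)$. The true value for node $j$ is $\vartheta_j=(\Lambda_j,a_j)$.

The least-squares (LS) and likelihood (ML) functionals of node $j$ are, respectively,
\[
\cL_j(\vartheta)=\frac1{2T}\int_0^T\lambda_\vartheta^2\,dt-\frac1T\int_0^T\lambda_\vartheta\,dN_j,
\qquad
\cL_j(\vartheta)=\frac{\sigma_j^2}{T}\Big(\int_0^T\lambda_\vartheta\,dt-\int_0^T\log\lambda_\vartheta\,dN_j\Big).
\]
The second is $+\infty$ if $\lambda_\vartheta\le0$ at an event of $N_j$. To treat both cases together, we set
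\[
\sigma_j^2=\Lambda_j,\quad w_j=1\quad\text{(LS)},\qquad\qquad
\sigma_j^2=1/\E[1/\lambda_j(0)],\quad w_j=\sigma_j^2/\lambda_j\quad\text{(ML)}.
\]
The factor $\sigma_j^2\in[1/D,D]$ in the likelihood only fixes the unit in which penalties are measured. With $dM_j=dN_j-\lambda_jdt$, a direct computation gives
\begin{equation}\label{eq:expand}
\cL_j(\vartheta_j+v)-\cL_j(\vartheta_j)=\cR_j(v)-\inr{S_j,v},\qquad S_j=\frac1T\int_0^Tw_jY\,dM_j.
\end{equation}
The remainder $\cR_j\ge0$ and its Hessian $\hat J_j$ at zero are
\begin{align*}
\cR_j(v)&=\tfrac12v^\top\hat J_jv, & \hat J_j&=\frac1T\int_0^TYY^\top dt &&\text{(LS)},\\
\cR_j(v)&=\frac{\sigma_j^2}T\int_0^T\psi\Big(\frac{\inr{v,Y}}{\lambda_j}\Big)dN_j, & \hat J_j&=\frac{\sigma_j^2}T\int_0^T\frac{YY^\top}{\lambda_j^2}\,dN_j&&\text{(ML)},
\end{align*}
where $\psi(x)=x-\log(1+x)$.

\section{A Gaussian approximation of the noise}

An oracle inequality only needs upper bounds on the noise $S_j$. Here we also need to know how many of its coordinates are large, and eventually its joint law.

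\subsection{Notations}

Put $L=\log d$. Constants $c,C>0$ depend only on $D$ and the dictionary, and may change from line to line. Throughout, $d\to\infty$ and
\[
L^{B_0}\le T\le d^3,
\]
where $B_0$ is a sufficiently large constant on which $c,C$ do not depend. For convenience $T$ is an integer.

A quantity is \emph{negligible} if it is $O(d^{-b})$ for every $b$, uniformly in the network, in $T$ and in all other deterministic parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously w.o.p. We write $U\prec V$ if $|U|\le L^CV$ w.o.p. For matrices, $\norm\cdot_1$ and $\norm\cdot_\infty$ are entrywise norms, $\norm\cdot_\op$ is the operator norm and $\norm\cdot_*$ is the trace norm. We drop the index $j$ when the node is fixed.

\subsection{Covariances and deviations}

Let $J=\E\hat J=\E[wYY^\top]$ and $\Sigma=T\,\mathrm{Cov}(S)=\E[w^2\lambda YY^\top]$.

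\begin{proposition}\label{prop:cov}
\textup{(a)} We have $cI\preceq\Gamma\preceq CI$. The entries of $\Gamma$ are non-negative and its row sums are at most $C$.

\textup{(b)} We have $\norm{J-\tG}_1+\norm{\Sigma-\sigma^2\tG}_1\le L^C$. The eigenvalues of $J$ and $\Sigma$ lie in $[L^{-C},L^C]$.
\end{proposition}

Part (b) says that all nodes and both functionals share essentially the same geometry. To control $\cR$ in a direction that depends on the data, define
\[
[v]=\max_{t\in(0,T]\text{ event of }N_j}|\inr{v,Y(t)}|+\Big(\frac1T\int_0^T\inr{v,Y}^2dt\Big)^{1/2}.
\]

\begin{proposition}\label{prop:dev}
\textup{(a)} We have $\sup_{0\le t\le T}\norm{Y(t)}_\infty\prec1$ and
\[
\norm S_\infty+\norm{\hat J-J}_\infty+\Big|\frac{N_j((0,T])}T-\Lambda_j\Big|+\Big\|\frac1T\int_0^TH\,dt-\ell\Big\|_\infty\prec T^{-1/2}.
\]

\textup{(b)} If $T\ge d$, then $\norm{\hat J-J}_\op\prec\sqrt{d/T}$.

\textup{(c)} For every deterministic Borel map $\Psi:\R^{1+p}\to\R^{1+p}$,
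\[
[\Psi(S)]\prec\norm{\Psi(S)}_2+\sup\big\{\norm{\Psi(y)-\Psi(S)}_1:\norm{y-S}_\infty\le L^C/T\big\}.
\]
\end{proposition}

\subsection{Coupling and exceedances}

Let $s_i=s_{j,i}=\sqrt{\Sigma_{i,i}/T}$ be the standard deviation of $S_i$, and let $Z_i=S_i/s_i$. With $g$ a standard Gaussian variable, put
\[
n(x)=\#\{1\le i\le p:Z_i\ge x\},\qquad \bar n(x)=p\,\P[g\ge x].
\]

\begin{proposition}\label{prop:gauss}
\textup{(a)} For any deterministic set $I$ of $m\le T$ coordinates, $S_I$ can be coupled with $G_I\sim\mathcal N(0,\Sigma_{I,I}/T)$ so that $\norm{S_I-G_I}_2\prec(m/T)^{2/3}$.

\textup{(b)} For deterministic $x\ge0$, we have $\bar n(x+2)\prec1+n(x)$ and $n(x)\prec1+\bar n(x-2)$.
\end{proposition}

The proofs are in Sections~\ref{sec:pcov} to~\ref{sec:pgauss}.

\section{The procedures}

For either functional, let $(\hat\mu_j,\hat a_j)_{j\le d}$ be any minimizer, over non-negative baselines $\mu_j'$ and non-negative rows $a_j'$, of
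\begin{equation}\label{eq:est}
\sum_{j=1}^d\cL_j\big(\mu_j'+\inr{\ell,a_j'},a_j'\big)+\sum_{j=1}^d\sum_{i=1}^pW_{j,i}\,a_{j,i}'+\tau\big\|[a_1'\ \cdots\ a_d']\big\|_*.
\end{equation}
The vector $\ell$ cancels in the intensity, so it need not be known. The two penalties are those that \citet{bbgm} put on the interactions. The weights may depend on the data, and we assume $0\le W_{j,i}\le Ls_{j,i}$. The \emph{plain fit} is the case $W=0$, $\tau=0$. We write $\hat\bA$ for the branching matrix of the fit.

\section{A sharp phase transition}

\begin{theorem}\label{thm:collapse}
There are constants $c_0,C_0>0$ such that the plain fit, by least squares or by maximum likelihood, satisfies the following w.o.p.
\begin{itemize}
\item[\textup{(a)}] We have $\max_j\norm{\hat a_j-a_j}_2\le L^CT^{-1/4}$.
\item[\textup{(b)}] If $T\le c_0d^2$, then
\[
\hat\mu_1=\dots=\hat\mu_d=0\qquad\text{and}\qquad|\rho(\hat\bA)-1|\le L^CT^{-1/4}.
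\]
\item[\textup{(c)}] If $T\ge C_0d^2$, then $\hat\mu_j\ge\mu_j/2$ for all $j$, and $\rho(\hat\bA)\le1-1/(3D^2)$.
\end{itemize}
\end{theorem}

By (a), every row of the network is estimated consistently after a polylogarithmic time. Yet by (b), the likelihood has no maximizer with a non-zero baseline until $T$ is of order $d^2$.

To describe the transition, let $\Pi$ be the projection on $\R_+^p$ for the norm $(x^\top\Gamma x)^{1/2}$, let $\zeta\sim\mathcal N(0,\Gamma^{-1})$, and define the deterministic numbers
\begin{equation}\label{eq:m}
m_j=\Lambda_j-\E\Big\langle\ell,\,\Pi\Big(a_j+\frac{\sigma_j}{\sqrt T}\,\zeta\Big)\Big\rangle.
\end{equation}

\begin{theorem}\label{thm:exact}
There is a constant $c_1>0$ with the following property. Fix $B>0$, suppose that $T\ge d^2/L^B$, and put $\epsilon_d=d^{1-c_1}/\sqrt T$. Then, for both functionals, the plain fit satisfies the following w.o.p.
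\begin{itemize}
\item[\textup{(a)}] For all $j$, $|\hat\mu_j-(m_j)_+|\le\epsilon_d$. Moreover $\hat\mu_j=0$ whenever $m_j<-\epsilon_d$.
\item[\textup{(b)}] If all $m_j\le0$, then $\rho(\hat\bA)=1+o(1)$. If $m_j\ge\delta$ for at least $\delta d$ nodes, with $\delta>0$ fixed, then $\rho(\hat\bA)\le1-c_\delta$ for a constant $c_\delta>0$.
\item[\textup{(c)}] If $\cL_j$ is instead minimized with no sign constraint, the resulting baseline is within $\epsilon_d$ of $\mu_j$.
\end{itemize}
\end{theorem}

Part (c) shows that the baselines can be estimated from the same data. The failure comes from the constraint, although the true parameter satisfies it. Our last theorem says how much penalization is needed to avoid it.

\begin{theorem}\label{thm:pen}
Fix $\beta\in(0,2)$ and $\epsilon\in(0,1)$. Let $T=\lceil d^\beta\rceil$ and $z_*=\sqrt{\log(d^2/T)}$. The following hold w.o.p., for both functionals in \textup{(a)} and \textup{(b)}.
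\begin{itemize}
\item[\textup{(a)}] If $\tau=0$ and $W_{j,i}\le(1-\epsilon)z_*s_{j,i}$ for all $j,i$, then $\hat\mu=0$ and $\rho(\hat\bA)=1+o(1)$.
\item[\textup{(b)}] Let $\tau=0$ and $W_{j,i}\ge(1+\epsilon)z_*s_{j,i}$ for all $j,i$. Suppose that $a_j=a_j^{\rm s}+a_j^{\rm w}$ with non-negative terms, where $a_j^{\rm s}$ has at most $T^{1/2-\epsilon}$ non-zero entries and $\norm{a_j^{\rm w}}_\infty\le T^{-1/2-\epsilon}$. Then, uniformly in $j$,
\[
\norm{\hat a_j-a_j^{\rm s}}_1=o(1)\qquad\text{and}\qquad\hat\mu_j=\mu_j+\inr{\ell,a_j^{\rm w}}+o(1).
\]
\item[\textup{(c)}] For least squares with $\beta>1$ and $W=0$, the conclusion of \textup{(a)} holds whenever $\tau\le c\sqrt{d/T}$.
\end{itemize}
\end{theorem}

Thus $z_*$ standard deviations is the sharp level of $\ell_1$ penalization. Above it, the baselines of a sparse network are recovered. For a dense network with entries $O(1/d)$, such as a low-rank network of large communities, we can take $a_j^{\rm s}=0$. Then $\rho(\hat\bA)$ tends to $1$ below $z_*$ and to $0$ above $z_*$, whatever the value of $\rho(\bA)$.

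The three theorems are proved in Sections~\ref{sec:apriori} to~\ref{sec:pmain}.

\section{Two explicit cases}

\subsection{Sparse networks}

\begin{corollary}\label{cor:sparse}
Suppose that each $a_j$ has $o(d)$ non-zero entries, uniformly in $j$, and let $\omega=\E\inr{\ell,\Pi(\zeta)}$. Then $cd\le\omega\le Cd$, and for $T\ge d^2/L^B$ the plain fit satisfies w.o.p., uniformly in $j$,
\[
\hat\mu_j=\Big(\mu_j-\frac{\sigma_j\,\omega}{\sqrt T}\Big)_++o\Big(\frac d{\sqrt T}\Big).
\]
With $T_j=(\sigma_j\omega/\mu_j)^2$ and $\epsilon>0$ fixed, we have w.o.p.\ $\hat\mu_j=0$ if $T\le(1-\epsilon)T_j$, and $\hat\mu_j>0$ if $T\ge(1+\epsilon)T_j$.
\end{corollary}

The constraint on the interactions therefore soft-thresholds the baselines. \citet{bbgm} promote a sparse $\mu$ with weights of order $\sqrt{\Lambda_j\log d/T}$. The constraint alone applies a threshold of the same shape, with $d$ in place of $\sqrt{\log d}$. Using the likelihood instead of least squares multiplies $T_j$ by the ratio of the harmonic mean of $\lambda_j$ to its arithmetic mean.

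\subsection{The mean-field network}

Take $K=1$, $h_1=h$, equal baselines and $\bA_{j,l}=\rho_0/d$, with $\rho_0\in[0,1)$ and the baseline fixed. With $\hat h$ the Fourier transform of $h$, define $\kappa\ge0$ by
\[
(1+\kappa)\norm h_2^2=\frac1{2\pi}\int_\R\Big|\frac{\hat h(\xi)}{1-\rho_0\hat h(\xi)}\Big|^2d\xi.
\]

\begin{corollary}\label{cor:mf}
Suppose that $d/(\norm h_2\sqrt T)\to\gamma\in(0,\infty)$. For both functionals, the plain fit satisfies $\rho(\hat\bA)\to\min(1,x_*)$ in probability, where $x_*$ is the unique solution of
\[
x=\E\big(\rho_0-\kappa(x-\rho_0)+\gamma g\big)_+.
\]
W.o.p., all fitted baselines vanish if $x_*>1$, and none does if $x_*<1$. For $h(t)=\alpha e^{-\alpha t}$, these two cases are respectively
\[
\lim\frac{\alpha T}{d^2}<\frac1\pi\qquad\text{and}\qquad\lim\frac{\alpha T}{d^2}>\frac1\pi.
\]
\end{corollary}

In particular, independent Poisson processes with equal rates, fitted with an exponential kernel, give $\rho(\hat\bA)=\min(1,d/\sqrt{\pi\alpha T})+o(1)$. The rates do not enter this formula. What matters is the ratio of the observation time to the memory of the kernel.

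\section{Conclusion}

Under non-negativity constraints, the standard fits of a subcritical Hawkes network are critical and have no exogenous activity until the observation time is of order $d^2$. In this range, a spectral radius near one or a sparse baseline vector obtained without enough penalization says nothing about the system. We located the transition exactly, in time and in the level of $\ell_1$ penalization. Our results assume a correct model and bounded mean cascade sizes, which excludes hubs that drive the whole network. For the trace norm we have only a one-sided bound, and its sharp threshold remains open.

\section{Proofs}

We first prove the three propositions, then Theorem~\ref{thm:pen}, then Theorems~\ref{thm:collapse} and~\ref{thm:exact}, and finally the corollaries.

\subsection{Tools}

Besides Gaussian concentration for Lipschitz functions, we use the following results. In the first two we always take $x=L^2$.

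\begin{itemize}
\item[(T1)] \citep{tropp}. Let $V_b$ be independent centered $m_1\times m_2$ matrices with $\norm{V_b}_\op\le\Delta$. Let $v$ bound the operator norms of $\sum\E V_bV_b^\top$ and $\sum\E V_b^\top V_b$. Then $\norm{\sum V_b}_\op\le C(\sqrt{vx}+\Delta x)$ with probability at least $1-(m_1+m_2)e^{-x}$. The scalar bound also holds for a centered compound Poisson variable with variance $v$ and jumps bounded by $\Delta$.

\item[(T2)] (Talagrand's inequality; \citealp{bousquet,klein}). Let $V_b$ be i.i.d.\ centered vectors, and let $F=\max_f\sum_bf(V_b)$ over finitely many linear forms with $|f(V_b)|\le\Delta$ and $\sum_b\E f(V_b)^2\le v$. Then $|F-\E F|\le C(\sqrt{(v+\Delta\E F)x}+\Delta x)$ with probability at least $1-2e^{-x}$.

\item[(T3)] \citep{zhai}. A sum of $n$ i.i.d.\ centered vectors of $\R^m$, with Euclidean norms at most $\Delta$, can be coupled with a centered Gaussian vector of the same covariance so that their $L^2$ distance is at most $5\sqrt m\,\Delta(1+\log n)$.

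\item[(T4)] For positive semidefinite $P,Q$, we have $\norm{P^{1/2}-Q^{1/2}}_F^2\le\norm{P-Q}_*$ \citep{powers}. Hence $\mathcal N(0,P)$ and $\mathcal N(0,Q)$ can be coupled at Euclidean distance $\prec\norm{P-Q}_*^{1/2}$.

\item[(T5)] (Collatz--Wielandt). For a non-negative matrix $P$ and a positive vector $y$, $\rho(P)$ lies between $\min_j(Py)_j/y_j$ and $\max_j(Py)_j/y_j$.
\end{itemize}

\subsection{Reduction to a finite range of dependence}\label{sec:trunc}

We truncate the cluster representation of \citet{oakes}, in the spirit of \citet{roy}. Clusters with a root of type $l$ arrive at rate $\mu_l$. An event of type $l$ has a Poisson number of children of type $j$, with mean $\bA_{j,l}$, and the delays are drawn from mixtures of the $h_k$.

The mean cluster sizes $\varsigma_l=\sum_j\bR_{j,l}\le D$ satisfy $\varsigma_l=1+\sum_j\bA_{j,l}\varsigma_j$. Let $\chi_l^{(n)}$ be the log-Laplace transform at $\theta=1/(4D^2)$ of the size of the first $n$ generations. Then
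\[
\chi_l^{(n+1)}=\theta+\sum_j\bA_{j,l}\big(e^{\chi_j^{(n)}}-1\big).
\]
Using $e^y-1\le y+y^2$ on $[0,1]$, induction gives $\chi_l^{(n)}\le2\theta\varsigma_l$. So cluster sizes have uniformly exponential tails. It follows that the moments of the counts, of $H$ and of the integrals below are bounded by powers of $d$. Changing such a variable on an event of negligible probability changes its mean and covariance negligibly. By truncating and recentering, we may therefore apply (T1) when the bound $\Delta$ holds only w.o.p.

Call a cluster \emph{bad} if it has more than $L^2$ events or a delay longer than $L^2$. This has probability at most $Ce^{-cL^2}$. Let $N'$ be $N$ without its bad clusters. Let $H',Y',\lambda'$ be computed from $N'$ with the kernels cut at lag $L^2$. By stationarity, the rate of events in bad clusters is negligible. By Markov's inequality and the exponential bound on the kernels, w.o.p.\ $N'=N$ on $[-L^2,T]$ and $\sup_{[0,T]}\norm{H-H'}_\infty$ is negligible.

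The pair $(N',H')$ is stationary, and its restrictions to time sets at mutual distance at least $r=\lceil2L^4\rceil$ are independent. The count of $N_l'$ in a unit interval is compound Poisson, with mean at most $D$ and jumps at most $L^2$. It is therefore $\prec1$. Hence $\norm{Y(t)}_\infty\prec1$ uniformly on $[0,T]$, and so is $\lambda_j(t)$, because $\norm{a_j}_1\le D\inr{\ell,a_j}\le D^2$.

\subsection{Proof of Proposition~\ref{prop:cov}}\label{sec:pcov}

(a) Let $\hat\varphi_{j,l}=\sum_ka_{j,(l,k)}\hat h_k$. For $x\in\R^p$, put $f_l=\sum_kx_{l,k}h_k$. The spectral formula of \citet{hawkes} reads
\begin{equation}\label{eq:spec}
x^\top\Gamma x=\frac1{2\pi}\int\big\|\diag(\Lambda)^{1/2}(I-\hat\varphi(\xi)^\top)^{-1}\hat f(\xi)\big\|_2^2\,d\xi.
\end{equation}
Entrywise, $|\hat\varphi|\le\bA\le\bR$ and $|(I-\hat\varphi)^{-1}|\le\bR$. The column sums of $\bR$ are at most $D$, and its row sums are at most $D^2$ since $\bR\mu=\Lambda$. So $I-\hat\varphi$ and its inverse have bounded operator norms. Plancherel's identity and the linear independence of the $h_k$ give $cI\preceq\Gamma\preceq CI$. By polarization,
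\[
|\Gamma_{(l,k),(l',k')}|\le C(\bR\diag(\Lambda)\bR^\top)_{l,l'},
\]
which bounds the row sums.

The contributions of the clusters to $H(0)$ form a Poisson process on $\R_+^p$, with some intensity $\mathsf Q$. Hence $\ell=\int y\,d\mathsf Q$, and $\Gamma=\int yy^\top d\mathsf Q$ has non-negative entries.

(b) Let $f$ be $w$ or $w^2\lambda$, seen as a function of $H(0)$, and let $\nabla_yf=f(\cdot+y)-f$. As a function of $\lambda\ge\mu_j$, $f$ has bounded first and second derivatives. Therefore $|\nabla_yf|\le C\inr{a,y}$ and $|\nabla_y\nabla_{y'}f|\le C\inr{a,y}\inr{a,y'}$. For $i,i'\ge1$, the Mecke formula \citep{last} gives $\E[fY_i]=\int y_i\,\E\nabla_yf\,d\mathsf Q$. Applying it twice gives
\[
\E[fY_iY_{i'}]-\E[f]\,\Gamma_{i,i'}=\int y_iy_{i'}\,\E\nabla_yf\,d\mathsf Q(y)+\iint y_iy'_{i'}\,\E\nabla_y\nabla_{y'}f\,d\mathsf Q(y)\,d\mathsf Q(y').
\]
Summing absolute values, we get
\[
\norm{\E[fYY^\top]-\E[f]\,\tG}_1\le C\int\norm y_1^2\inr{a,y}\,d\mathsf Q+C\norm{\Gamma a}_1^2+C\norm{\Gamma a}_1.
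\]
The last two terms are bounded by (a). Since $\norm y_1$ is at most $KD$ times the size of the cluster, the integral is at most $CL^4\inr{a,\ell}$ plus a negligible term from bad clusters. As $\E w=1$ and $\E[w^2\lambda]=\sigma^2$, this proves the first claim and the upper bound on the eigenvalues. The lower bound follows from (a), because $f\ge L^{-C}$ w.o.p. \qed

\subsection{Proof of Proposition~\ref{prop:dev}}

Each quantity in (a) and (b) is a centered average of integrals over the unit intervals of $(0,T]$. Replace $(N,H)$ by $(N',H')$, split the intervals into $r+1$ classes of independent ones, and apply (T1) to each class. In (a) the summands are $\prec1$. In (b) they are, before centering, positive semidefinite with mean $J$ and norm $\prec p$, so their second moment has norm at most $L^Cp$. This proves (a) and (b). The same argument gives, for any deterministic union $E$ of such intervals,
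\begin{equation}\label{eq:partial}
\Big\|\int_EwY\,dM\Big\|_\infty\prec\sqrt{|E|}.
\end{equation}

Part (c) is a leave-one-out argument, as used in regression by \citet{elkaroui}. For a unit interval $U$, define $[v]_U$ as $[v]$ with $U$ in place of $(0,T]$. First let $v$ be a deterministic unit vector. For fixed $t$, the variable $\inr{v,Y'(t)}$ is a shifted compound Poisson variable, with bounded mean and variance and with jumps at most $CL^2$. So $|\inr{v,Y(t)}|\le L^C$ w.o.p. Since $Y$ is predictable,
\[
\E\int_U\mathbf 1_{|\inr{v,Y}|>L^C}\,(dt+dN_j)=\E\int_U\mathbf 1_{|\inr{v,Y}|>L^C}\,(1+\lambda_j)\,dt
\]
is negligible. Together with $\sup_t|\inr{v,Y(t)}|\prec\sqrt p$, this gives $[v]_U\prec1$. The same bound then holds for the truncated process.

Now let $S^U$ be the noise computed from the truncated process, omitting the times within distance $r$ of $U$. Then $\norm{S-S^U}_\infty\prec1/T$, and $S^U$ is independent of the truncated process on $U$. Conditioning on $S^U$ gives $[\Psi(S^U)]_U\prec\norm{\Psi(S^U)}_2$. Also, w.o.p., $[y]_U\le L^C\norm y_1$ for all $y$. Hence
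\[
[\Psi(S)]_U\prec\norm{\Psi(S)}_2+\norm{\Psi(S^U)-\Psi(S)}_1.
\]
We conclude with a union bound over $U$, since $[v]\le2\max_U[v]_U$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{sec:pgauss}

Let $u=\lceil(T/m)^{1/3}\rceil$. Place in $(0,T]$ a number $n_0=\lfloor T/(u+r)\rfloor$ of blocks of length $u$, separated by gaps of length $r$. On block $b$, compute $\int wY\,dM$ from the truncated process, set it to zero if it violates the bound \eqref{eq:partial}, and center it. We obtain i.i.d.\ centered vectors $V_b$, with $\norm{V_b}_\infty\le L^C\sqrt u$ and covariance $u\Sigma$ up to a negligible error. The time outside the blocks is at most $L^CT/u$. So \eqref{eq:partial} gives
\begin{equation}\label{eq:blocks}
\Big\|TS-\sum_bV_b\Big\|_\infty\prec\sqrt{T/u}.
\end{equation}

(a) Restrict the $V_b$ to $I$ and divide them into $u$ groups of nearly equal size. Apply (T3) to each group, independently. The coupling errors are independent and centered, with second moment at most $L^Cm^2u$. Each has norm $\prec\sqrt{mT/u}$, because this holds for both the sum of the group and its Gaussian partner. By (T1), the total error is
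\[
\prec mu+\sqrt{mT/u}\le Cm^{2/3}T^{1/3}.
\]
The error in \eqref{eq:blocks}, restricted to $I$, has Euclidean norm $\prec\sqrt{mT/u}$. By (T4), so does the error made in replacing the covariance of the Gaussian sum by $T\Sigma_{I,I}$. Dividing by $T$ proves (a).

(b) Let $F_k$ be the average of the $k$ largest of $Z_1,\dots,Z_p$. Use the blocks with $m=1$. By \eqref{eq:blocks}, up to an error $\prec T^{-1/6}$, $F_k$ equals
\[
\max_{|I|=k}\sum_b\frac1k\sum_{i\in I}\frac{V_{b,i}}{Ts_i}.
\]
By Proposition~\ref{prop:cov}(b), (T2) applies with $v\le L^C/k$, $\Delta\le L^CT^{-1/3}$ and an expectation at most $L^C$. Hence, for $B_0$ large and $L^C\le k\le p$,
\begin{equation}\label{eq:topk}
F_k\text{ lies w.o.p.\ in a deterministic interval of length }1/2.
\end{equation}
Moreover, part (a) with $m=1$ gives $\bar n(y+1)-o(1)\le\E n(y)\le\bar n(y-1)+o(1)$ for all $y$.

For the first bound, let $k=\lfloor\bar n(x+2)/2\rfloor$. We may assume $k\ge L^C$. As $\E n(x+1)\ge2k-o(1)$ and $n(x+1)\le p$, we have $n(x+1)\ge k$ with probability at least $1/p$. On that event $F_k\ge x+1$. This probability is not negligible, so \eqref{eq:topk} forces $F_k\ge x+1/2$ w.o.p. Since $kF_k\le kx+n(x)\norm Z_\infty$ and $\norm Z_\infty\prec1$, we get $k\prec n(x)$.

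For the second bound, let $k_0=\lceil1+\bar n(x-2)\rceil$. By Markov's inequality, $n(x-1)\le2k_0$ with probability at least $1/2$. Take $k=\lceil L^C\rceil k_0$ with $C$ large. We may assume $k\le p$. With probability at least $1/3$,
\[
F_k\le x-1+2k_0(\norm Z_\infty+1)/k\le x-3/4.
\]
By \eqref{eq:topk}, $F_k<x$ w.o.p., and so $n(x)<k$. \qed

\subsection{A criterion for a vanishing baseline}\label{sec:apriori}

Fix a node $j$, and put $\hat v=(\hat\mu_j+\inr{\ell,\hat a_j},\hat a_j)-\vartheta_j$ and $W_0=0$. When $\tau=0$, \eqref{eq:expand} shows that $\hat v$ minimizes the convex function
\[
F(v)=\cR(v)-\inr{S-W,v}
\]
over the feasible set. The coordinate $\hat v_0$ gives the identity
\begin{equation}\label{eq:balance}
(\hat\bA\Lambda)_j=\Lambda_j-\hat\mu_j+\hat v_0.
\end{equation}
Since $\psi(x)\le x^2$ for $|x|\le1/2$, we also have, w.o.p.,
\begin{equation}\label{eq:Rup}
\cR(v)\le C[v]^2\quad\text{for all $v$ with }[v]\le1/(2D).
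\end{equation}

\begin{lemma}\label{lem:apriori}
We have $\norm{\hat v}_1\prec1$. If $\tau=0$, then $|F(\hat v)|\prec T^{-1/2}$ and $\norm{\hat v}_2\prec T^{-1/4}$.
\end{lemma}

\begin{proof}
Let $\hat\lambda$ be the fitted intensity of node $j$ and let $x=\hat\mu_j+\norm{\hat a_j}_1$. By Proposition~\ref{prop:dev}(a), w.o.p.\ $T^{-1}\int\hat\lambda\,dt\ge cx$ and $\sup\hat\lambda\le L^Cx$. Multiplying $(\hat\mu_j,\hat a_j)$ by a factor in $(0,1)$ increases neither penalty. Differentiating in this factor at $1$ gives
\[
\int\hat\lambda\,dt\le N_j((0,T])\quad\text{(ML)},\qquad\int\hat\lambda^2dt\le\int\hat\lambda\,dN_j\quad\text{(LS)}.
\]
The first gives $x\le C$. The second gives $c^2x^2\prec x$ by Jensen's inequality. So $\norm{\hat v}_1\prec1$.

If $\tau=0$, then $F(\hat v)\le F(0)=0$, so $0\le\cR(\hat v)\le\inr{S-W,\hat v}\prec T^{-1/2}$. This bounds $|F(\hat v)|$. From $\psi(y)\ge y^2/(2+2|y|)$ and $\sup_t|\inr{\hat v,Y(t)}|\prec1$, we get $\hat v^\top\hat J\hat v\prec T^{-1/2}$ for both functionals. Finally,
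\[
L^{-C}\norm{\hat v}_2^2\le\hat v^\top J\hat v\le\hat v^\top\hat J\hat v+\norm{\hat J-J}_\infty\norm{\hat v}_1^2\prec T^{-1/2}.\qedhere
\]
\end{proof}

The next lemma compares this bound on $F(\hat v)$ with what could be gained if the baseline were allowed to be negative.

\begin{lemma}\label{lem:vanish}
There is a constant $B_1$ with the following property. Suppose that $\tau=0$ and $W_i\le zs_i$ for all $i$, where $z\ge0$ is deterministic and $\bar n(z+4)\ge L^{B_1}\sqrt T$. Then $\hat\mu_j=0$ w.o.p.
\end{lemma}

\begin{proof}
Define a probability vector $\pi$, which is a deterministic function of $S$, by
\[
\pi_0=0,\qquad\pi_i\propto\min\big(1,e^{L^2(Z_i-z-2)}\big)\quad(i\ge1).
\]
By Proposition~\ref{prop:gauss}(b), w.o.p.\ the normalizing sum is at least $n(z+2)\ge L^{B_1-C}\sqrt T$. Hence $\norm\pi_2^2\le L^{C-B_1}T^{-1/2}$. The coordinates with $Z_i<z+1$ carry a negligible mass. On the others, $S_i-W_i\ge s_i\ge L^{-C}T^{-1/2}$.

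A change of $S$ by $L^C/T$ in sup norm changes each $\log\pi_i$, and hence $\pi$ in $\ell_1$ norm, by at most $L^CT^{-1/2}$. We apply Proposition~\ref{prop:dev}(c) and Lemma~\ref{lem:apriori}. If $B_0\ge2B_1$, there is a constant $C_2\ge1$, independent of $B_1$, such that w.o.p.
\[
\inr{S-W,\pi}\ge L^{-C_2}T^{-1/2},\qquad[\pi]^2\le L^{C_2-B_1}T^{-1/2},\qquad F(\hat v)\ge-L^{C_2}T^{-1/2}.
\]
Take $B_1=8C_2$ and $v=L^{3C_2}\pi$. By \eqref{eq:Rup},
\[
F(v)\le(CL^{-C_2}-L^{2C_2})\,T^{-1/2}<F(\hat v).
\]
Along the segment from $\hat v$ to $v$, the interaction coefficients stay non-negative. If $\hat\mu_j>0$, the points of this segment close to $\hat v$ are feasible. By convexity they have a smaller value of $F$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pen}}

For $z=(1\mp\epsilon)z_*$, the Gaussian tail estimate gives
\begin{equation}\label{eq:tail}
\bar n(z+O(1))=\sqrt T\,(d^2/T)^{\pm c'}d^{o(1)},
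\end{equation}
with an exponent $c'>0$ that depends only on $\epsilon$ and on the sign.

(a) By \eqref{eq:tail} and Lemma~\ref{lem:vanish}, $\hat\mu=0$. The claim on $\rho(\hat\bA)$ follows from \eqref{eq:balance}, Lemma~\ref{lem:apriori} and (T5).

(b) Let $z=(1+\epsilon)z_*$. The point $v'=(0,-a_j^{\rm w})$ is feasible, and $\norm{v'}_2^2\le CT^{-1/2-\epsilon}$. Proposition~\ref{prop:dev}(c) with a constant map and \eqref{eq:Rup} give $\cR(v')\prec T^{-1/2-\epsilon}$. Put $x=\hat v-v'$, whose coordinates $i\ge1$ are those of $\hat a_j-a_j^{\rm s}$. From $F(\hat v)\le F(v')$ and $\cR\ge0$ we get
\[
\inr{W-S,x}\le\cR(v').
\]
Let $I=\{0\}\cup\supp(a_j^{\rm s})\cup\{i:Z_i\ge z-1\}$. By Proposition~\ref{prop:gauss}(b) and \eqref{eq:tail}, $|I|\le T^{1/2-\epsilon'}$ w.o.p., for some fixed $\epsilon'>0$. Since $\norm x_2\prec T^{-1/4}$, we get $\norm{x_I}_1\prec T^{-\epsilon'/2}$.

For $i\notin I$, we have $x_i\ge0$ and $W_i-S_i\ge s_i\ge L^{-C}T^{-1/2}$. The last display then gives $\norm{x_{I^c}}_1\prec\norm{x_I}_1+T^{-\epsilon}$. So $\norm x_1=o(1)$. We conclude with $\hat\mu_j=\mu_j+\inr{\ell,a_j^{\rm w}}+\inr{\tilde\ell,x}$.

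(c) For least squares $J=\tG$, so $cI\preceq\hat J\preceq CI$ w.o.p.\ by Proposition~\ref{prop:dev}(b). With the other rows fixed, the penalty is $\tau$-Lipschitz in row $j$ for the Euclidean norm. Comparing with $v=0$ gives $c\norm{\hat v}_2^2\le\inr{S,\hat v}+\tau\norm{\hat v}_2$. Since $\norm{\hat v}_1\prec1$,
\[
\norm{\hat v}_2\le C\tau+L^CT^{-1/4}=C\tau+o(\sqrt{d/T}).
\]
Suppose that $\hat\mu_j>0$. Then a small move in the direction $y=(0,(S_1)_+,\dots,(S_p)_+)$ is feasible, so $\inr{\hat J\hat v-S,y}+\tau\norm y_2\ge0$. This gives $\norm y_2\le C\norm{\hat v}_2+\tau$.

On the other hand, $\Sigma_{i,i}\ge\Gamma_{i,i}/D\ge c$. Proposition~\ref{prop:gauss}(a) and Gaussian concentration therefore give $\norm y_2\ge c\sqrt{d/T}$ w.o.p. This is a contradiction when $\tau$ is at most a small multiple of $\sqrt{d/T}$. Hence $\hat\mu=0$. Since $\hat v_0=o(1)$, \eqref{eq:balance} and (T5) give $\rho(\hat\bA)=1+o(1)$. \qed

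\subsection{Reduction to a Gaussian projection}

In this section $T\ge d^2/L^B$, there is no penalty, and the exponents of $L$ may depend on $B$. Consider the cones
\[
\cD_0=\R^{1+p},\qquad\cD_1=\R\times\R_+^p,\qquad\cD_2=\{\vartheta\in\cD_1:\inr{\tilde\ell,\vartheta}\ge0\}.
\]
The plain fit minimizes $\cL_j$ over $\cD_2$. For $k=0,1,2$, let
\[
\Phi_k(y)=\argmin_{v\in\cD_k-\vartheta_j}\ \tfrac12v^\top\tG v-\inr{y,v}.
\]
This is the projection of $\tG^{-1}y$ on a closed convex set containing $0$. So $\Phi_k$ is $C$-Lipschitz and $\Phi_k(0)=0$.

Let $v=\Phi_2(y)$, and let $\nu\ge0$ be the Lagrange multiplier of the baseline constraint, so that $v=\Phi_1(y+\nu\tilde\ell)$. Testing the optimality of $v$ against $0$ gives $\inr{y+\nu\tilde\ell,v}\ge0$. If $\nu>0$, then $\inr{\tilde\ell,v}=-\mu_j$. Hence
\begin{equation}\label{eq:nu}
\nu=(\tG v-y)_0\qquad\text{and}\qquad0\le\nu\le C\norm y_2^2.
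\end{equation}
Below, $G\sim\mathcal N(0,\sigma^2\tG/T)$.

\begin{lemma}\label{lem:equiv}
W.o.p., $\cL_j$ has a unique minimizer $\vartheta_j+\hat v^{(k)}$ on $\cD_k$. For any deterministic $x$ with $\norm x_\infty\le D$, w.o.p.,
\[
\big|\inr{x,\hat v^{(k)}}-\E\inr{x,\Phi_k(G)}\big|\le d^{1-c_1}/\sqrt T.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\sqrt{p/T}$ and $v^\circ=\Phi_k(S)$. Then $\norm{v^\circ}_2\prec\varepsilon$ and $\varepsilon\sqrt p\prec1$.

\emph{Step 1: $v^\circ$ has no large coordinate.} We use the interpolation argument of \citet{meyers}. By Proposition~\ref{prop:cov}(a), for a small constant $t>0$, the matrix $I-t\tG$ has norm at most $1-c$ on $\ell_2$ and at most $C$ on $\ell_\infty$. By the Riesz--Thorin theorem, it has norm at most $1-c/2$ on $\ell_q$, for some constant $q>2$.

For $k\le1$, the vector $v=\Phi_k(y)$ is the Euclidean projection of $(I-t\tG)v+ty$ on a product of intervals containing $0$. This projection does not increase the modulus of any coordinate. Therefore $\norm v_q\le C\norm y_q$. For $k=2$ we apply this to $y=S+\nu\tilde\ell$, where $\nu\prec p/T\prec T^{-1/2}$ by \eqref{eq:nu}. In all three cases,
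\[
\norm{v^\circ}_\infty\prec p^{1/q}T^{-1/2}=p^{1/q-1/2}\varepsilon.
\]

\emph{Step 2: $v^\circ$ is almost stationary.} Since $\Phi_k$ is Lipschitz, Proposition~\ref{prop:dev}(c) gives $[v^\circ]\prec\varepsilon+p/T\prec\varepsilon$. For ML, with $z=\inr{v^\circ,Y}/\lambda$,
\[
\nabla\cR(v^\circ)-\hat Jv^\circ=-\Big(\frac{\sigma^2}T\int_0^T\frac z{1+z}\,\frac{YY^\top}{\lambda^2}\,dN_j\Big)v^\circ.
\]
This has norm at most $C[v^\circ]\norm{\hat J}_\op\norm{v^\circ}_2\prec\varepsilon^2$. For LS the left side is zero. Next, Propositions~\ref{prop:dev}(b) and~\ref{prop:cov}(b) give
\[
\norm{(\hat J-J)v^\circ}_2\prec\varepsilon^2,\qquad\norm{(J-\tG)v^\circ}_2\le\norm{J-\tG}_1\norm{v^\circ}_\infty\prec p^{1/q-1/2}\varepsilon.
\]
So there is a constant $c_2\in(0,1/10)$ such that $\norm{\nabla\cR(v^\circ)-\tG v^\circ}_2\le d^{-2c_2}\varepsilon$ w.o.p.

\emph{Step 3: the minimizer is close to $v^\circ$.} Let $\varrho=d^{-c_2}\varepsilon$. On the ball of radius $\varrho$ around $v^\circ$, at every event of $N_j$ we have $|\inr{v,Y}|\prec\varepsilon+\varrho\sqrt p$, which is polynomially small. So the Hessian of $\cR$ on this ball is at least $\hat J/2\succeq L^{-C}I$. For $v\in\cD_k-\vartheta_j$, the optimality of $v^\circ$ gives $\inr{\tG v^\circ-S,v-v^\circ}\ge0$. If moreover $\norm{v-v^\circ}_2=\varrho$, then
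\[
F(v)-F(v^\circ)\ge-d^{-2c_2}\varepsilon\varrho+L^{-C}\varrho^2/2>0.
\]
By convexity, the minimum of $F$ on $\cD_k-\vartheta_j$ is attained, at a single point, inside the ball.

\emph{Step 4: conclusion.} By Proposition~\ref{prop:gauss}(a), Proposition~\ref{prop:cov}(b) and (T4), we can couple $S$ and $G$ so that $\norm{S-G}_2\prec\varepsilon^{4/3}+T^{-1/2}$. Hence $\norm{\hat v^{(k)}-\Phi_k(G)}_2\le2\varrho$ w.o.p. Gaussian concentration gives $\inr{x,\Phi_k(G)}-\E\inr{x,\Phi_k(G)}\prec\varepsilon$. As $\norm x_2\le C\sqrt p$, the lemma holds with $c_1=c_2/2$.
\end{proof}

The last lemma shows that the Gaussian projection puts mass on every large set of coordinates.

\begin{lemma}\label{lem:mass}
Fix $\delta>0$ and let $I\subset\{1,\dots,p\}$ with $|I|\ge\delta p$. Suppose that $k=1$, or that $k=2$ and $T\ge\delta d^2$. Then
\[
\sum_{i\in I}\E\big(a_{j,i}+\Phi_k(G)_i\big)\ge c_\delta\,d/\sqrt T.
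\]
For $k=1$, this remains true with any vector of $\R_+^p$ in place of $a_j$.
\end{lemma}

\begin{proof}
Let $Q(v)=\frac12v^\top\tG v-\inr{G,v}$ and $v=\Phi_k(G)$. Let $(e_i)$ be the canonical basis, and put $f_i=\ell_ie_0+e_i\in\cD_2$. The point $v+xf_i$ is feasible for all $x\ge0$. Let $\eta_i=\inr{\tG v-G,f_i}$.

The coordinate $(\tG v-G)_0$ is zero if $k=1$. If $k=2$, its second moment is at most $Cp^2/T^2\le C_\delta/T$ by \eqref{eq:nu}. So $\sum_i\E\eta_i^2\le C_\delta p/T$. Take $t=C_\delta'/\sqrt T$ with $C_\delta'$ large. By Markov's inequality, at least half of the $i\in I$ satisfy $\P[\eta_i\le t/2]\ge1/2$.

Fix such an $i$ and let $v'=\Phi_k(G+te_i)$. For $x\ge0$, the optimality of $v$ and of $v'$ gives
\[
Q(v)-tv_i'\le Q(v')-tv_i'\le Q(v+xf_i)-t(v_i+x)\le Q(v)-tv_i-x(t-\eta_i)+Cx^2.
\]
On $\{\eta_i\le t/2\}$, the choice $x=t/(4C)$ gives $v_i'\ge v_i+ct$, and so $a_{j,i}+v_i'\ge ct$. Thus the set $E=\{y:a_{j,i}+\Phi_k(y)_i\ge ct\}$ satisfies $\P[G+te_i\in E]\ge1/2$. A Gaussian change of measure and the Cauchy--Schwarz inequality give
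\[
\P[G+te_i\in E]^2\le\P[G\in E]\,\exp\big(t^2T(\tG^{-1})_{i,i}/\sigma^2\big).
\]
So $\P[G\in E]\ge c_\delta$. All terms of the sum are non-negative, and the claim follows.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:collapse} and~\ref{thm:exact}}\label{sec:pmain}

\emph{Theorem~\ref{thm:exact}, parts \textup{(a)} and \textup{(c)}.} Let $\hat\mu^{(k)}=\mu_j+\inr{\tilde\ell,\hat v^{(k)}}$ be the baseline of the minimizer on $\cD_k$. We have $\E\Phi_0(G)=0$ and, by \eqref{eq:m}, $\mu_j+\E\inr{\tilde\ell,\Phi_1(G)}=m_j$. Lemma~\ref{lem:equiv} with $x=\tilde\ell$ therefore gives (c), as well as $|\hat\mu^{(1)}-m_j|\le\epsilon_d$.

If $\hat\mu^{(1)}\ge0$, the minimizers on $\cD_1$ and $\cD_2$ coincide. If $\hat\mu^{(2)}>0$, the minimizer on $\cD_2$ is a local minimizer on $\cD_1$, so they coincide again by convexity. Hence $\hat\mu_j=\hat\mu^{(2)}=(\hat\mu^{(1)})_+$, which proves (a).

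\emph{Theorem~\ref{thm:collapse}.} Part (a) is Lemma~\ref{lem:apriori}. The Lipschitz property of $\Phi_1$, and Lemma~\ref{lem:mass} with $k=1$ and $\delta=1$, give
\begin{equation}\label{eq:mbounds}
|m_j-\mu_j|\le Cd/\sqrt T,\qquad m_j\le D-c_3d/\sqrt T
\end{equation}
for a constant $c_3>0$. Put $c_0=(c_3/2D)^2$.

If $T\le d^2/L^{2B_1+1}$, Lemma~\ref{lem:vanish} with $z=0$ gives $\hat\mu=0$. If $d^2/L^{2B_1+1}\le T\le c_0d^2$, then $m_j\le-c_3d/(2\sqrt T)<-\epsilon_d$, and Theorem~\ref{thm:exact}(a) gives $\hat\mu=0$. If $T\ge C_0d^2$ with $C_0$ large, the same theorem and \eqref{eq:mbounds} give $\hat\mu_j\ge\mu_j/2\ge\Lambda_j/(2D^2)$. In each case, the claim on $\rho(\hat\bA)$ follows from \eqref{eq:balance}, Lemma~\ref{lem:apriori} and (T5).

\emph{Theorem~\ref{thm:exact}, part \textup{(b)}.} The first claim follows in the same way, since $\max_j\hat\mu_j\le\epsilon_d$. For the second, let $\mathcal J=\{l:m_l\ge\delta\}$. By \eqref{eq:mbounds}, $T\ge c_0d^2$. By Theorem~\ref{thm:collapse}(c), we may assume $T\le C_0d^2$.

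Apply Lemmas~\ref{lem:equiv} and~\ref{lem:mass} on $\cD_2$, to the coordinates whose source node is in $\mathcal J$. W.o.p., $\sum_{l\in\mathcal J}\hat\bA_{j,l}\ge c_\delta$ for every $j$. Since $\hat\mu_l\ge\delta/2$ on $\mathcal J$, we get $\hat\bA\hat\mu\ge c_\delta'\Lambda$ entrywise. Using \eqref{eq:balance} twice,
\[
\hat\bA^2\Lambda\le(1+o(1))\hat\bA\Lambda-\hat\bA\hat\mu\le(1-c_\delta'+o(1))\Lambda.
\]
We conclude by applying (T5) to $\hat\bA^2$. \qed

\subsection{Proof of Corollary~\ref{cor:sparse}}

The bound $\omega\le Cd$ holds because $\Pi$ is Lipschitz. The bound $\omega\ge cd$ is Lemma~\ref{lem:mass} with $0$ in place of $a_j$, since $\Pi$ is positively homogeneous.

Put $y=\sigma_j\zeta/\sqrt T$, $u=\Pi(y)$ and $v=\Pi(a_j+y)-a_j$. The vector $\eta=\Gamma(u-y)$ satisfies $\eta_i\ge0$ and $\eta_iu_i=0$. Since $\Gamma$ has non-negative entries, $0\le u_i\le(\Gamma y)_i^+/\Gamma_{i,i}$. Since its row sums are bounded, $\E\eta_i^2\le C/T$ for every $i$.

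Let $I=\supp(a_j)$. The optimality of $v$ gives $\inr{\Gamma(v-y),u-v}\ge0$. For $i\notin I$, we have $\eta_i(u_i-v_i)=-\eta_iv_i\le0$. Therefore
\[
c\norm{u-v}_2^2\le\inr{\eta,u-v}\le\norm{\eta_I}_2\norm{u-v}_2.
\]
It follows that
\[
m_j=\mu_j-\E\inr{\ell,v}=\mu_j-\frac{\sigma_j\omega}{\sqrt T}+O\Big(\sqrt{\frac{d\,|I|}T}\Big).
\]
The corollary now follows from Theorem~\ref{thm:exact}(a), and from Theorem~\ref{thm:collapse}(b) when $T\le c_0d^2$. \qed

\subsection{Proof of Corollary~\ref{cor:mf}}

Let $P$ be the orthogonal projection on the constant vectors, and let $\Lambda_1$ be the common rate. By \eqref{eq:spec}, $\Gamma=\Lambda_1\norm h_2^2(I+\kappa P)$. Here $\kappa\ge0$ because $\Gamma$ has non-negative entries. For ML we have $\sigma_j^2\to\Lambda_1$, because $\lambda_j\ge\mu_j$ and its variance $a_j^\top\Gamma a_j$ is $O(1/d)$.

Let $X$ be the sum of the coordinates of $\Pi(a_j+\sigma_j\zeta/\sqrt T)$. Writing the optimality condition of each coordinate and summing gives
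\[
X=\frac1d\sum_{i=1}^d\big(\rho_0-\kappa(X-\rho_0)+\gamma_d\,g_i\big)_+,\qquad\gamma_d=\frac{\sigma_j\,d}{\norm h_2\sqrt{\Lambda_1T}}\to\gamma,
\]
where $(g_i)\sim\mathcal N(0,I+\kappa P)$. The right side is non-increasing in $X$. So $|X-x_*|$ is at most the difference between the two sides evaluated at $x_*$. The $g_i$ are i.i.d.\ standard Gaussian variables up to a common shift of order $d^{-1/2}$, so this difference tends to zero in $L^1$. Hence $m_j=\Lambda_1(1-x_*)+o(1)$ for every $j$. Theorem~\ref{thm:exact}(a), \eqref{eq:balance} and (T5) give the limit of $\rho(\hat\bA)$ and the claims on $\hat\mu$.

For $h(t)=\alpha e^{-\alpha t}$, we have $\norm h_2^2=\alpha/2$ and $\hat h/(1-\rho_0\hat h)=\alpha/(\alpha(1-\rho_0)+\mathrm i\xi)$. This gives $\kappa=\rho_0/(1-\rho_0)$. At $x=1$, the term $\rho_0-\kappa(x-\rho_0)$ vanishes, so the right side of the fixed-point equation equals $\gamma/\sqrt{2\pi}$. By monotonicity, $x_*-1$ has the sign of $\gamma^2-2\pi$. Since $\gamma^2=\lim2d^2/(\alpha T)$, the threshold is $\alpha T=d^2/\pi$. \qed

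\end{document}
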